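# A Square-Root Law for Identification Formulas in Uncertain Causal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In an uncertain causal network, each edge $e$ is present independently with probability $p_e$. A causal effect may be identifiable in almost every realization even though no single identification formula is likely to be valid. We determine how large this gap can be. Suppose that the effect is identifiable with probability at least $1/2$ after every $p_e$ is raised to a suitable constant times $\sqrt{p_e\log n}$, where $n$ is the number of variables. Then one formula, a max–min vote among ordinary identification formulas, is valid with probability close to one in the original network. Both the square root and the factor $\sqrt{\log n}$ are necessary. Voting can succeed with probability tending to one where the formula of the best single subgraph succeeds with probability $\exp(-\Omega(n/\log n))$. The main tool is a threshold theorem for unions of $r$ arbitrarily dependent spread random sets, which replaces the logarithm in the Kahn–Kalai bound by its $r$-th root.

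## 1 Introduction

Given a causal graph, complete algorithms decide whether an effect is a function of the observational distribution, and return a formula when it is [11, 17]. In practice, some edges of the graph are in doubt. Akbari et al. [1] model this by attaching a probability to each edge. They define the *plausibility* of a formula as the probability that it is valid in the true graph. In place of maximizing plausibility, they study a surrogate: find the identifiable subgraph most likely to contain the true graph. They show that this is equivalent to an NP-complete problem, the edge ID problem.

The surrogate bounds the best plausibility from below. There is also an obvious upper bound, the probability that the effect is identifiable in the true graph. This is the success probability of an analyst who is told the graph before choosing a formula. We ask what is lost by not being told. *When does likely identifiability imply that one formula is likely to be valid?*

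Earlier work seeks formulas common to a given collection of graphs [12, 21], or checks a given formula in a given graph [9, 19]. Other work combines a given list of identification strategies, by majority or median rules for instruments [6, 13] or by triangulation [5, 20]. Our voting formula extends the median idea. Our question is also analogous to a question in coding theory, where the ability to correct erasures, whose positions are known, is converted into the ability to correct errors [10]. To our knowledge, no comparison of this kind was available for causal identification.

The closest mathematical results concern thresholds of increasing families. They are the spread lemma [3, 8], the Kahn–Kalai theorem [16], and their non-uniform versions (see [7]). For a union of two dependent random sets of density $p$, they give a threshold bound of order $\sqrt p\,\log n$. The logarithm can be reduced under stronger spread assumptions [18]. We obtain the correct order, $\sqrt{p\log n}$, with no further assumption. Unions of members of a large family also appear in Talagrand's discrete convexity problem [4], recently resolved in [14, 15]. Those results start from a large family, whereas we must construct one.

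Our contributions are the following.

1. We prove a square-root law that converts likely identifiability into a single plausible formula, for every network and every query (Theorem 3.4). It follows from a new threshold theorem for unions (Theorem 3.3).
2. We show that the law is sharp up to a constant factor at every edge probability in $[n^{-1+\eta},1)$, for any fixed $\eta>0$. This lower bound applies to all formulas (Theorem 4.2).
3. We separate voting from the surrogate of [1] by a nearly exponential factor (Proposition 4.3), and give a polynomial-time certificate that a plausible formula exists (Proposition 4.4).

## 2 Preliminaries

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) with vertex set $V$, where $|V|=n\ge2$. Let $E$ be the set of its directed and bidirected edges. All subgraphs have vertex set $V$, and we identify them with subsets of $E$. Observed variables have fixed finite domains.

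A model $M$ is *compatible* with a subgraph $H$ if each variable is a function of its parents in $H$, of latent variables attached to its bidirected edges in $H$, and of private noise. All latent and noise variables are independent, and functions may ignore arguments. We consider only models with positive observational distribution $P^M$. We write $P_X(Y)=P(Y\mid do(X))$ and $Q[y]=P_{V\setminus\{y\}}(y)$.

**Definition 2.1 (Valid formula [1]).** A *formula* for $P_X(Y)$ is a map $F$ from positive distributions on $V$ to real arrays indexed by the values of $X$ and $Y$. It is *valid* in $H$ if $F(P^M)=P^M_X(Y)$ for every model $M$ compatible with $H$. Once the query is fixed, we call $H$ *identifiable* if some formula is valid in it.

A model compatible with $H$ is compatible with every supergraph of $H$. Hence validity passes to subgraphs, as noted in [1].

**Definition 2.2 (Hedge).** A vertex set $W\supsetneq\{y\}$ is a *hedge* for $Q[y]$ in $H$ if, in the subgraph induced on $W$, every vertex has both a directed path and a bidirected path to $y$.

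The effect $Q[y]$ is identifiable if and only if there is no hedge [11, 17]. This form of the criterion is taken from [1, 2].

**Definition 2.3 (Spread).** Let $p\in[0,1]^E$. A random set $\mathbf H\subseteq E$ is *$p$-spread* if $\Pr(R\subseteq\mathbf H)\le\prod_{e\in R}p_e$ for all $R\subseteq E$.

We write $E_p$ for the random set that contains each $e$ independently with probability $p_e$. It is $p$-spread.

### 2.1 Problem setup

An *uncertain network* is a pair $(\mathcal G,p)$, and its true graph is $E_p$. An edge is *certain* if $p_e=1$ and *uncertain* otherwise. For a fixed query, define

$$
\begin{aligned}
\mathrm{Sur}(p)&=\max_{H\text{ identifiable}}\Pr(E_p\subseteq H),\\
\mathrm{Pl}(p)&=\max_F\ \Pr(F\text{ is valid in }E_p),\\
\mathrm{Id}(p)&=\Pr(E_p\text{ is identifiable}).
\end{aligned}
$$

The first quantity is the value of the surrogate, Problem 2 of [1]. Clearly $\mathrm{Sur}\le\mathrm{Pl}\le\mathrm{Id}$.

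**Problem 1.** How much must $p$ be inflated, to a vector $\tilde p$, so that in every network $\mathrm{Id}(\tilde p)\ge1/2$ forces $\mathrm{Pl}(p)$ to be close to one?

**Example 1.** A *chain* of length $k$ has the certain edges

$$v_1\to v_2\to\dots\to v_k\to x\to y,\qquad v_1\leftrightarrow x,$$

and the uncertain edges $v_i\leftrightarrow y$ for $1\le i\le k$, each of probability $t\in(0,1)$. The network $\mathcal C(m,k,t)$ consists of $m$ chains that share only $y$. The variables are binary and the query is $Q[y]$. There is a hedge exactly when some chain has all its edges. The claims in this example are proved in Appendix A.2.

In $\mathcal C(1,3,0.1)$, let $F_i$ be a formula that is valid when $v_i\leftrightarrow y$ is absent. The median of $F_1,F_2,F_3$ is valid whenever at most one uncertain edge is present. Here

$$\mathrm{Sur}=0.9,\qquad \mathrm{Pl}=0.972,\qquad \mathrm{Id}=0.999.$$

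In $\mathcal C(m,2,t)$, voting does not help, and

$$\mathrm{Pl}=(1-t)^m,\qquad \mathrm{Id}=(1-t^2)^m.$$

For $t=m^{-3/4}$ we get $\mathrm{Id}\to1$ and $\mathrm{Pl}\to0$. Any answer to Problem 1 must therefore raise $t$ to at least the order of $\sqrt t$.

## 3 Reduction to unions of random sets and establishing the law

We first describe how many formulas can be merged into one.

**Definition 3.1 (Voting formula).** A nonempty family $\mathcal A$ of subgraphs is *pairwise identifiable* if $H\cup H'$ is identifiable for all $H,H'\in\mathcal A$. For each such union, fix a valid formula $F_{H\cup H'}$, such as the output of the ID algorithm [17]. The *voting formula* of $\mathcal A$ is

$$F^{\mathcal A}=\max_{H\in\mathcal A}\ \min_{H'\in\mathcal A}\ F_{H\cup H'},$$

where the maximum and minimum are taken entrywise.

**Lemma 3.2.** The formula $F^{\mathcal A}$ is valid in every member of $\mathcal A$.

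Proofs are deferred to Appendix A. The union of all members of $\mathcal A$ need not be identifiable, which is why voting can beat the surrogate.

It remains to find a pairwise identifiable family of large probability. This is a question about *increasing* families, that is, families closed under taking supersets.

**Theorem 3.3 (Thresholds for unions).** Let $r,L\ge1$ be integers and let $0<\varepsilon\le1$. Let $\mathcal U$ be an increasing family of subsets of a finite set $E$, whose minimal members have fewer than $2^L$ elements. Suppose that $p,\sigma\in[0,1]^E$ satisfy

$$\sigma_e\ \ge\ \min\Big\{1,\ \frac9\varepsilon\big((4r+6)L\,p_e\big)^{1/r}\Big\}\qquad\text{for all }e\in E,$$

and that $\mu:=\Pr(E_\sigma\in\mathcal U)<1$. Then there is a family $\mathcal A\subseteq2^E$ such that

1. $H_1\cup\dots\cup H_r\notin\mathcal U$ for all $H_1,\dots,H_r\in\mathcal A$, and
2. $\Pr(\mathbf H\notin\mathcal A)\le\varepsilon\mu/(1-\mu)$ for every $p$-spread random set $\mathbf H$.

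To compare this with known bounds, suppose that $r$ random sets are each $p$-spread, have an arbitrary joint law, and always have their union in $\mathcal U$. One of them must then lie outside $\mathcal A$. Taking $\varepsilon=1/r$ gives $\mu\ge1/2$ at densities $O_r\big((p_eL)^{1/r}\big)$. For $r=1$ this is the spread lemma of [8]. For $r\ge2$ the union is $(r\,p_e^{1/r})_e$-spread, so that lemma gives only $O_r(p_e^{1/r}L)$.

The proof starts from the idea of Park and Pham [16], who add a minimal fragment to a random set and count the ways to undo the addition. We replace minimality by a linear inequality involving random costs. This inequality survives a union of $r$ fragments with a constant loss. In the resulting $r$-th moment, each element is charged the factor $1/\sigma_e$ up to $r$ times, but the factor $L$ only once.

The case $r=2$ answers Problem 1.

**Theorem 3.4 (Square-root law).** Consider any uncertain network on $n$ vertices and any query $P_X(Y)$. Let $0<\varepsilon\le1$ and $L=\lceil2\log_2n\rceil$, and set

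$$\tilde p_e=\min\Big\{1,\ \frac{34}{\varepsilon}\sqrt{L\,p_e}\Big\}.\tag{1}$$

If $\mathrm{Id}(\tilde p)>0$, then

$$\mathrm{Pl}(p)\ \ge\ 1-\varepsilon\,\frac{1-\mathrm{Id}(\tilde p)}{\mathrm{Id}(\tilde p)}.\tag{2}$$

In particular, $\mathrm{Id}(\tilde p)\ge1/2$ implies $\mathrm{Pl}(p)\ge1-\varepsilon$. Moreover, one voting formula is valid with at least the probability in (2) under every $p$-spread law of the true graph.

Suppose, for instance, that all uncertain edges have the same probability, and that identifiability is likely up to probability $t$. Then a single formula is likely to be valid up to probability of order $t^2/\log n$.

**Remark 3.1.** The last assertion covers the perfect negative correlations considered in [1], when these are imposed by conditioning $E_p$ on containing none of some listed edge sets. That event is decreasing, so the conditional law is $p$-spread by Harris's inequality.

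**Remark 3.2.** The proof assumes no faithfulness. The only causal fact it uses is that validity passes to subgraphs. It therefore applies equally to conditional and counterfactual queries, and to identification from experimental data.

## 4 Optimality and algorithmic consequences

Section 4.1 shows that the inflation (1) cannot be reduced. Section 4.2 compares voting with the surrogate. Variables are binary in both. Section 4.3 turns (2) into a sampling procedure.

### 4.1 Sharpness of the law

To bound $\mathrm{Pl}$ from above, we must rule out arbitrary functionals, including those that try to learn the graph from the distribution. The following converse to Lemma 3.2 does this.

**Lemma 4.1.** Suppose that $H$ and $H'$ differ only in bidirected edges at $y$. If $Q[y]$ is not identifiable in $H\cup H'$, then no formula for $Q[y]$ is valid in both $H$ and $H'$.

Consequently, when all uncertain edges are bidirected edges at $y$, some voting formula is a most plausible formula for $Q[y]$.

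**Theorem 4.2 (Sharpness).** Fix $K\ge1$ and $\eta\in(0,1)$, and let $\kappa=\eta/(16K)$. For all sufficiently large $n$ and every $t\in[n^{-1+\eta},1)$, there is a network $(\mathcal G,p)$ on $n$ vertices, with query $Q[y]$, that has the following properties.

1. $\mathrm{Pl}(p)\le\frac12+n^{-1/2}$.
2. $\mathrm{Id}(p')\ge1-\exp(-n^{\eta/4}/2)$ for every $p'\in[0,1]^E$ such that

$$p'_e\le\kappa\min\{1,\sqrt{t\ln n}\}\ \text{ when }p_e=t,\qquad p'_e\le K\sqrt{p_e\ln n}\ \text{ otherwise}.$$

Thus the rule (1) fails if it is lowered by a large constant factor at even one value of $p_e$ in this range. In particular, no rule of order $\sqrt{p_e}+p_e\log n$ suffices.

### 4.2 Comparison with the surrogate

**Proposition 4.3.** Consider $\mathcal C(m,k,0.1)$ with $m\ge2$ and $k=\lceil4\ln m\rceil$, which has $n=m(k+1)+1$ vertices. Some voting formula has plausibility at least $1-1/m$. Every formula that is valid in an optimal solution of the surrogate has plausibility exactly

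$$0.9^m=\exp(-\Omega(n/\log n)).$$

So an exact solution of the edge ID problem can lead to a formula that is almost never valid, in a network where another formula almost always is.

### 4.3 A sampling certificate

Optimizing the surrogate is NP-hard [1]. The right side of (2), however, requires no optimization.

**Algorithm 1.** The input is $(\mathcal G,p)$, a query, $\varepsilon,\delta\in(0,1)$, and a sample size $N$.

1. Compute $\tilde p$ from (1), and draw $N$ independent copies of $E_{\tilde p}$.
2. Run the ID algorithm on each copy. Let $f$ be the fraction that are identifiable.
3. Set $J=f-\sqrt{\ln(1/\delta)/(2N)}$.
4. Return $1-\varepsilon(1-J)/J$ if $J>0$, and return $0$ otherwise.

**Proposition 4.4.** Algorithm 1 runs in time polynomial in $n$ and $N$. With probability at least $1-\delta$, its output is a lower bound on $\mathrm{Pl}(p)$.

## 5 Concluding remarks

We compared an analyst who is told the true graph with one who must commit to a formula in advance. In the worst case, the difference amounts to replacing each edge probability $p_e$ by a multiple of $\sqrt{p_e\log n}$. Voting among ordinary identification formulas attains this rate, and no other functional improves on it.

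The results have two practical limitations. The constant in (1) is not optimized, so the inflation treats all but quite improbable edges as certain. Also, the voting formula may have exponentially many terms, and Algorithm 1 certifies its existence without producing it. We leave open which networks admit plausible voting formulas of polynomial size.

# Appendix

## A Formal proofs

We first prove Lemma 3.2, and derive Theorem 3.4 and Proposition 4.4 from Theorem 3.3. Section A.1 proves Theorem 3.3. Section A.2 proves the results of Sections 4.1 and 4.2.

**Proof of Lemma 3.2.** Let $M$ be compatible with $H_0\in\mathcal A$. Fix an entry of the query, and let $q$ be its true value. Evaluate all formulas at this entry and at $P^M$. Every formula $F_{H_0\cup H}$ with $H\in\mathcal A$ returns $q$. Hence the inner minimum equals $q$ when $H=H_0$. For any other $H$ it is at most $q$, by the choice $H'=H_0$. The maximum is therefore $q$. ∎

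**Proof of Theorem 3.4.** The non-identifiable subgraphs form an increasing family $\mathcal U$. Its members have at most $n(n-1)<2^L$ edges. Since $9\sqrt{14}<34$, Theorem 3.3 applies with $r=2$, $\sigma=\tilde p$ and $\mu=1-\mathrm{Id}(\tilde p)$. If the resulting family $\mathcal A$ is empty, the right side of (2) is at most zero and there is nothing to prove. Otherwise $\mathcal A$ is pairwise identifiable, and Lemma 3.2 completes the proof. ∎

**Proof of Proposition 4.4.** The ID algorithm decides identifiability in polynomial time. By Hoeffding's inequality, $\mathrm{Id}(\tilde p)\ge J$ with probability at least $1-\delta$. The right side of (2) is increasing in $\mathrm{Id}(\tilde p)$. ∎

### A.1 Thresholds for unions

**A reduction.** Let $E^1=\{e:\sigma_e=1\}$ and $E'=\{e:0<\sigma_e<1\}$. The remaining elements have $\sigma_e=p_e=0$, so a $p$-spread set almost surely avoids them. Define

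$$\mathcal U'=\{S\subseteq E':S\cup E^1\in\mathcal U\}.$$

This family is increasing and has probability $\mu$. Each of its minimal members is contained in a minimal member of $\mathcal U$. If $\mathcal A'$ satisfies the theorem for $\mathcal U'$, then $\{H\subseteq E'\cup E^1:H\cap E'\in\mathcal A'\}$ satisfies it for $\mathcal U$.

We may therefore assume that $0<\sigma_e<1$ for all $e$. We may also assume that $\mathcal U\ne\emptyset$, since otherwise $\mathcal A=2^E$ works.

**Random costs.** Give the elements independent costs

$$
c_e=\begin{cases}
0&\text{with probability }\sigma_e/2,\\
4^i&\text{with probability }\sigma_e/(2L),\text{ for each }i=1,\dots,L,\\
\infty&\text{with probability }1-\sigma_e.
\end{cases}
$$

Let $\pi(c)$ be the probability of the cost vector $c$. Put

$$c(S)=\sum_{e\in S}c_e,\qquad \operatorname{val}(c)=\min_{S\in\mathcal U}c(S).$$

The set of elements of finite cost is distributed as $E_\sigma$. Hence $\operatorname{val}(c)<\infty$ with probability $\mu$.

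Let $d$ be a cost vector of finite value, and let $a>0$. We call a set $T$ *$a$-locked in $d$* if $d$ vanishes on $T$ and

$$d(S)\ \ge\ \operatorname{val}(d)+a\,|T\setminus S|\qquad\text{for all }S\in\mathcal U.\tag{3}$$

In words, a member of $\mathcal U$ pays an excess of at least $a$ for each element of $T$ that it avoids.

**Lemma A.1.** A subset of an $a$-locked set is $a$-locked. A union of $r$ sets that are $a$-locked is $(a/r)$-locked.

*Proof.* The first claim is immediate. For the second, average the $r$ inequalities (3) and use $|(T_1\cup\dots\cup T_r)\setminus S|\le\sum_h|T_h\setminus S|$. ∎

For $1\le j\le|E|$ we use the following notation. The last three entries are defined for $d\in D_j$.

| Symbol | Definition |
|---|---|
| $b_j$ | $2(r+1)j$ |
| $D_j$ | the cost vectors $d$ with $\operatorname{val}(d)\le b_j4^L$ |
| $i_j(d)$ | the least $i\in\{1,\dots,L\}$ with $\operatorname{val}(d)\le b_j4^i$ |
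| $a_j(d)$ | $(r+1)\,4^{i_j(d)}$ |
| $\mathcal K_j(d)$ | the sets, of any size, that are $a_j(d)$-locked in $d$ |

**Lemma A.2 (Members of $\mathcal U$ contain locked sets).** For every minimal member $Z$ of $\mathcal U$,

$$1-\mu\ \le\ \sum_j\sum_{d\in D_j}\pi(d)\sum_{\substack{T\in\mathcal K_j(d)\\ T\subseteq Z,\ |T|=j}}\ \prod_{e\in T}\frac2{\sigma_e}.$$

*Proof.* Fix $c$ with $\operatorname{val}(c)=\infty$. Let $c^T$ be the vector obtained from $c$ by setting the costs on $T$ to zero. For $1\le i\le L+1$, put $A_i=(r+1)4^i$ and

$$\Phi_i=\min_{T\subseteq Z}\big(\operatorname{val}(c^T)+A_i|T|\big).$$

Let $T_i$ be a minimizer. The choice $T=Z$ gives $\Phi_i\le A_i|Z|$. Also $T_i\neq\emptyset$, because $\operatorname{val}(c)=\infty$. Therefore

$$1\le\Phi_i/A_i<2^L.\tag{4}$$

We claim that $\operatorname{val}(c^{T_i})\le2A_i|T_i|$ for some $i\le L$. If not, then for every $i\le L$ we have $\Phi_i>3A_i|T_i|$, and so

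$$\Phi_{i+1}\le\operatorname{val}(c^{T_i})+4A_i|T_i|=\Phi_i+3A_i|T_i|<2\Phi_i.$$

The ratio $\Phi_i/A_i$ then falls by more than half in each of $L$ steps. This contradicts (4).

Take such an $i$, and write $T=T_i$, $j=|T|$ and $d=c^T$. Then $\operatorname{val}(d)\le b_j4^i$, so $d\in D_j$ and $a_j(d)\le A_i$. For every $S\in\mathcal U$,

$$d(S)=c^{T\cap S}(S)\ge\operatorname{val}(c^{T\cap S})\ge\Phi_i-A_i|T\cap S|=\operatorname{val}(d)+A_i|T\setminus S|.$$

Hence $T\in\mathcal K_j(d)$.

We have assigned to each $c$ of infinite value a pair $(d,T)$ that appears in the sum. All vectors $c$ assigned to a given pair agree with $d$ outside $T$. Their total probability is therefore at most $\pi(d)\prod_{e\in T}(2/\sigma_e)$. Summing over the pairs proves the lemma. ∎

**Lemma A.3 (There are few locked sets).** For $d\in D_j$ and $m\ge0$, let $n_{j,m}(d)$ be the number of $m$-element sets that are $(a_j(d)/r)$-locked in $d$. Then

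$$\sum_{d\in D_j}\pi(d)\,n_{j,m}(d)\ \le\ \mu\,L^m\binom{b_j+m}{m}.$$

*Proof.* Let $R$ be such a set, and let $i=i_j(d)$. Form $d'$ by raising the costs on $R$ from $0$ to $4^i$. Then $\pi(d)=L^m\pi(d')$. For every $S\in\mathcal U$,

$$
\begin{aligned}
d'(S)&=d(S)+4^i|R\cap S|\\
&\ge\operatorname{val}(d)+\tfrac{r+1}{r}\,4^i|R\setminus S|+4^i|R\cap S|\\
&=\operatorname{val}(d)+m4^i+\tfrac1r\,4^i|R\setminus S|.
\end{aligned}
$$

On the other hand, $\operatorname{val}(d')\le\operatorname{val}(d)+m4^i$. It follows that

$$\operatorname{val}(d')=\operatorname{val}(d)+m4^i<\infty,$$

and that every minimizer for $d'$ contains $R$.

With $j$ and $m$ fixed, we count the pairs $(d,R)$ that produce a given $d'$. We have $\operatorname{val}(d')\le(b_j+m)4^i$. If $i>1$, the minimality of $i_j(d)$ also gives $\operatorname{val}(d')>(b_j+m)4^{i-1}$. So $d'$ determines $i$.

Now fix one minimizer $S'$ for $d'$. It has at most $b_j+m$ elements of cost $4^i$, and $R$ consists of $m$ of them. Finally, $d'$ and $R$ determine $d$. Thus each $d'$ arises from at most $\binom{b_j+m}{m}$ pairs. The vectors $d'$ of finite value have total probability $\mu$, which proves the bound. ∎

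**Proof of Theorem 3.3.** Put

$$\lambda=2+\frac2\varepsilon,\qquad\theta=\frac1{4r+6},\qquad\tau_e=\frac{2\lambda}{\sigma_e}.$$

We have $1+\tau_e\le(2\lambda+1)/\sigma_e\le9/(\varepsilon\sigma_e)$. Since $\sigma_e<1$, the hypothesis on $\sigma$ gives

$$p_e(1+\tau_e)^r\le\theta/L.\tag{5}$$

For $H\subseteq E$, define

$$N_{j,d}(H)=\sum_{\substack{T\in\mathcal K_j(d)\\T\subseteq H}}\ \prod_{e\in T}\tau_e,\qquad
s(H)=\sum_j\lambda^{-j}\sum_{d\in D_j}\pi(d)\,N_{j,d}(H)^r.$$

We show that $\mathcal A=\{H:s(H)<1-\mu\}$ has both properties.

*Property 1.* Suppose that $H_1\cup\dots\cup H_r\in\mathcal U$, and let $Z$ be a minimal member of $\mathcal U$ inside this union. Split each $T\subseteq Z$ into $r$ parts by assigning each element to the first $H_h$ that contains it. If $T\in\mathcal K_j(d)$, then so are its parts, by Lemma A.1. The parts determine $T$. Together with the AM–GM inequality, this gives

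$$\sum_{\substack{T\in\mathcal K_j(d)\\T\subseteq Z}}\ \prod_{e\in T}\tau_e\ \le\ \prod_{h=1}^rN_{j,d}(H_h)\ \le\ \frac1r\sum_{h=1}^rN_{j,d}(H_h)^r.$$

When $|T|=j$, we have $\prod_{e\in T}(2/\sigma_e)=\lambda^{-j}\prod_{e\in T}\tau_e$. Lemma A.2 therefore yields $1-\mu\le\frac1r\sum_hs(H_h)$. So some $H_h$ lies outside $\mathcal A$.

*Property 2.* Let $\mathbf H$ be $p$-spread. Expand $N_{j,d}(\mathbf H)^r$ as a sum over $r$-tuples from $\mathcal K_j(d)$, and group the tuples by their union $R$. By Lemma A.1, $R$ is $(a_j(d)/r)$-locked. The tuples with union $R$ have total weight at most $\prod_{e\in R}(1+\tau_e)^r$, and they contribute only when $R\subseteq\mathbf H$. By spreadness and (5),

$$\mathbb E\big[N_{j,d}(\mathbf H)^r\big]\le\sum_{m\ge0}n_{j,m}(d)\,(\theta/L)^m.$$

Lemma A.3 now gives

$$\sum_{d\in D_j}\pi(d)\,\mathbb E\big[N_{j,d}(\mathbf H)^r\big]\le\mu\sum_{m\ge0}\binom{b_j+m}{m}\theta^m=\mu\,(1-\theta)^{-(b_j+1)}\le\mu\,2^j.$$

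The last step uses $b_j+1\le(2r+3)j$ and $(1-\theta)^{2r+3}\ge1-(2r+3)\theta=1/2$. Consequently,

$$\mathbb E\,s(\mathbf H)\le\mu\sum_{j\ge1}(2/\lambda)^j=\varepsilon\mu.$$

Markov's inequality gives $\Pr(\mathbf H\notin\mathcal A)\le\varepsilon\mu/(1-\mu)$. ∎

### A.2 Limits on arbitrary formulas

**Proof of Lemma 4.1.** We adapt the parity models of [17]. Let $W$ be a hedge in $H\cup H'$. For each $v\in W\setminus\{y\}$, choose one directed edge from $v$ to a vertex of $W$. Let $\mathrm{pa}^*(v)$ be the set of tails of the chosen edges entering $v$. By acyclicity, $\mathrm{pa}^*(y)\ne\emptyset$.

Choose also a bidirected spanning tree $T$ of $W$, and let $T_y$ be the set of its edges at $y$. The chosen directed edges and the edges of $T\setminus T_y$ belong to both $H$ and $H'$.

Let $\xi_e$ for $e\in T$, and $\zeta$, be independent Bernoulli$(1/3)$ variables. Sums of variables are taken modulo 2. In both of our models, the variables outside $W$ are independent fair bits, and

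$$v=\sum_{u\in\mathrm{pa}^*(v)}u+\sum_{e\in T:\,e\ni v}\xi_e\qquad\text{for }v\in W\setminus\{y\}.\tag{6}$$

The two models differ only at $y$:

$$M:\ \ y=\zeta+\sum_{e\in T_y\cap H}\xi_e,\qquad\quad M':\ \ y=\zeta+\sum_{u\in\mathrm{pa}^*(y)}u+\sum_{e\in T_y\setminus H}\xi_e.$$

If $e\in T_y$ and $y$ does not use $\xi_e$, we regard $\xi_e$ as private noise of the other endpoint. Then $M$ is compatible with $H$. Since $T_y\setminus H\subseteq H'$, the model $M'$ is compatible with $H'$.

*The observational distributions agree.* Add up the equations (6). Every observed variable cancels unless its chosen edge enters $y$. Every $\xi_e$ cancels unless $e\in T_y$. Hence

$$\sum_{u\in\mathrm{pa}^*(y)}u=\sum_{e\in T_y}\xi_e,$$

and $y$ takes the same value in both models.

*They are positive.* The values on $W\setminus\{y\}$ determine $\sum_{e\ni v}\xi_e$ for each $v\in W\setminus\{y\}$. Working from the leaves of $T$ towards $y$, these sums determine every $\xi_e$. Since $|T|=|W|-1$, the map from $\xi$ to the values on $W\setminus\{y\}$ is a bijection. The noise $\zeta$ then makes both values of $y$ possible.

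*The effects differ.* In $M$, the distribution $Q[y]$ does not depend on the intervention values. In $M'$, changing the value of one member of $\mathrm{pa}^*(y)$ flips $y$. This changes the distribution of $y$, because a sum of independent Bernoulli$(1/3)$ bits is never fair.

No formula can therefore be correct for both models. ∎

**Proof of the claims in Example 1.** A hedge contains a parent of $y$, which is the vertex $x$ of some chain. The only possible bidirected path from $x$ to $y$ is $x\leftrightarrow v_1\leftrightarrow y$. Each $v_i$ has a single child, so the hedge also contains $v_2,\dots,v_k$. Each of these has only one possible bidirected edge, namely $v_i\leftrightarrow y$. Hence the chain is complete. Conversely, a complete chain is a hedge. This gives the stated values of $\mathrm{Id}$ and $\mathrm{Sur}$.

Below, a *realization* is a subgraph that contains all certain edges. In $\mathcal C(1,3,0.1)$, Lemma 4.1 shows that no formula is valid in two realizations whose sets of uncertain edges are complementary. Taking the more probable member of each complementary pair gives

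$$\mathrm{Pl}\le0.729+3(0.081)=0.972.$$

The median attains this value.

In $\mathcal C(m,2,t)$, consider the realizations in which a given formula is valid. By Lemma 4.1, each chain has an uncertain edge that occurs in none of them. Hence $\mathrm{Pl}\le(1-t)^m$. Deleting one uncertain edge from each chain attains this value. ∎

**Proof of Proposition 4.3.** Let $\mathcal A$ consist of the subgraphs that have fewer than $k/2$ uncertain edges in every chain. This family is pairwise identifiable. A given chain has at least $k/2$ uncertain edges with probability at most

$$2^k(0.1\cdot0.9)^{k/2}=0.6^k\le m^{-2}.$$

Hence $F^{\mathcal A}$ has plausibility at least $1-1/m$.

An optimal solution $H^*$ of the surrogate keeps all certain edges and omits exactly one uncertain edge from each chain. If a realization $H$ is not contained in $H^*$, then $H\cup H^*$ has a complete chain. By Lemma 4.1, a formula valid in $H^*$ is not valid in $H$. Its plausibility is therefore $\Pr(E_p\subseteq H^*)=0.9^m$. ∎

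**Proof of Theorem 4.2.** Let $k=\lfloor n^{\eta/2}\rfloor$ and $m=\lceil(\ln n)/t\rceil$. Take vertices $y$, $u_i$, $v_{is}$ and $w_{is}$, for $1\le i\le k$ and $1\le s\le m$. For large $n$, their number $1+k(2m+1)$ is at most $n$, uniformly in $t$. Add isolated vertices to reach $n$.

With the convention $u_{k+1}=u_1$, the certain edges are

$$u_i\leftrightarrow v_{is},\qquad v_{is}\to w_{is}\to u_{i+1},\qquad u_i\to u_1\ \ (2\le i\le k),\qquad u_1\to y.$$

They contain no directed cycle. The uncertain edges are $v_{is}\leftrightarrow y$, with probability $t$, and $w_{is}\leftrightarrow y$, with probability

$$\beta_s=\frac{t(1-t)^{s-1}}{1+(1-t)^{s-1}}<t.$$

We call these two edges the $s$-th *pair* of *block* $i$. A pair is *complete* if both of its edges are present.

*A realization has a hedge if and only if every block has a complete pair.* Suppose that pair $s_i$ is complete in block $i$, for every $i$. Then $y$ and the vertices $u_i,v_{is_i},w_{is_i}$ form a hedge.

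Conversely, a hedge $W$ contains $u_1$, the only parent of $y$. Suppose that $u_i\in W$. A bidirected path from $u_i$ to $y$ must have the form $u_i\leftrightarrow v_{is}\leftrightarrow y$. The only child of $v_{is}$ is $w_{is}$, so $w_{is}\in W$. This forces the edge $w_{is}\leftrightarrow y$ to be present, so block $i$ has a complete pair. The only child of $w_{is}$ is $u_{i+1}$, so $u_{i+1}\in W$. The claim follows by induction on $i$.

*Property 1.* We couple two copies $\mathbf H,\mathbf H'$ of $E_p$, independently across blocks. Within a block, extend the two sequences of edge indicators to all $s\ge1$. Let $\alpha$ be the first index whose $v$-edge is present, and let $\gamma$ be the first index whose $w$-edge is present. These indices are independent, and $\alpha$ is geometric with parameter $t$. A telescoping product gives

$$\Pr(\gamma>s)=\prod_{h=1}^s\frac{1+(1-t)^h}{1+(1-t)^{h-1}}=\frac{1+(1-t)^s}{2}.$$

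Thus $\gamma$ is infinite with probability $1/2$, and is otherwise geometric with parameter $t$.

Draw independent geometric variables $\alpha,\alpha'$ with parameter $t$, and an independent fair coin. According to the coin, set

$$(\gamma,\gamma')=(\alpha',\infty)\qquad\text{or}\qquad(\gamma,\gamma')=(\infty,\alpha).$$

Both $(\alpha,\gamma)$ and $(\alpha',\gamma')$ have the required joint law. Sample the block of $\mathbf H$ conditionally on the first of these, and the block of $\mathbf H'$ conditionally on the second.

In $\mathbf H\cup\mathbf H'$, the pair with index $\alpha'$ is complete in the first case, and the pair with index $\alpha$ is complete in the second. That index exceeds $m$ with probability $(1-t)^m\le1/n$. Hence $\mathbf H\cup\mathbf H'$ has a hedge except with probability at most $k/n\le n^{-1/2}$. By Lemma 4.1, every formula $F$ satisfies

$$2\Pr(F\text{ is valid in }E_p)\le1+\Pr(F\text{ is valid in both }\mathbf H\text{ and }\mathbf H')\le1+n^{-1/2}.$$

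*Property 2.* Fix a block, and let $z_s$ be the probability under $p'$ that its $s$-th pair is complete. Then $z_s\le\kappa\le1/2$. Since $\beta_s\le t(1-t)^{s-1}$ and $1-\sqrt{1-t}\ge t/2$,

$$\sum_sz_s\le\kappa K\,t\ln n\sum_{s\ge1}(1-t)^{(s-1)/2}\le2\kappa K\ln n=\frac\eta8\ln n.$$

The block therefore has no complete pair with probability

$$\prod_s(1-z_s)\ge\exp\Big(-2\sum_sz_s\Big)\ge n^{-\eta/4}.$$

One such block makes the graph identifiable, whichever of the other edges are present. The blocks are independent, so

$$1-\mathrm{Id}(p')\le(1-n^{-\eta/4})^k\le\exp(-n^{\eta/4}/2).\qquad∎$$
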